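# Regime-Switching Models Overfit by Order k log log n per Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much likelihood a model with too many hidden states can gain by fitting noise. For a correctly specified regime-switching model with $k$ states and $d$ parameters, and geometrically mixing data, the maximized log-likelihood almost surely exceeds the true log-likelihood by at most $Ckd\log\log n$ for large $n$. The constant $C$ is absolute. The bound covers hidden Markov models, Markov-switching autoregressions and covariate-dependent transitions. It requires neither identifiability nor a lower bound on the fitted transition probabilities.

We prove a matching lower bound for hidden Markov models over every finite alphabet. With $m$ letters and $k\ge64$ states, the worst-case overfit is $\Theta(k^2(k+m)\log\log n)$. This identifies, up to an absolute factor, the smallest likelihood gain that a consistent procedure must demand before accepting additional states.

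## 1. Introduction

Adding hidden states to a sequence model can raise its maximized likelihood even when the new states describe nothing in the data. Any likelihood-based rule for choosing the number of states must account for this spurious gain.

For Markov chains and compact location mixtures, the gain is at most a constant times $\log\log n$ per parameter. Hidden Markov models (HMMs) are harder. Superfluous states can be entered rarely and held for long periods, so a fitted model can operate on many time scales between $1$ and $n$. Gassiat and van Handel (2013) single out HMMs as the unresolved case of the minimal-penalty problem, and note that even the consistency of BIC under a prior bound on the order was unknown.

We find the order of the gain jointly in the sample size, the number of states and the number of parameters:

- An upper bound of order $kd\log\log n$ for a general class of regime-switching models (Theorem 1)
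- A lower bound of the same order for HMMs over any finite alphabet (Theorem 2)
- Order-optimal thresholds for accepting states, and consistent penalties for switching autoregressions with unrestricted transition matrices (Corollaries 1 and 2)

The factor $k$ counts time scales. In the upper bound, the log-likelihood is approximated by polynomials in the parameters, and each of at most $k$ time scales multiplies the degree by a fixed power of $\log n$. In the lower bound, each extra state creates a time scale that sharpens the resolution of a constant fraction of all parameters by a fixed power of $\log n$.

## 2. Background and Related Work

### 2.1 Likelihood Ratios and Order Estimation

Penalties of order $\log\log n$ per parameter go back to Hannan and Quinn (1979). Finesso (1990) and van Handel (2011) justified them for Markov chains, and Gassiat and van Handel (2013) did so for mixtures. For HMMs, Gassiat and Keribin (2000) showed that the likelihood ratio for one state against two diverges in probability.

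### 2.2 Limitations of Prior Approaches

Universal coding bounds the overfit of a finite-alphabet HMM by about $\frac12\log n$ per parameter (Finesso, 1990; Kieffer, 1993; Liu & Narayan, 1994; Gassiat & Boucheron, 2003). Related inequalities cover Gaussian and Poisson emissions (Chambaz, Garivier & Gassiat, 2009) and switching autoregressions (Ríos & Rodríguez, 2008). These methods cannot go below order $\log n$. Limit theory for regime-switching likelihood ratios typically keeps transition probabilities away from the boundary (Qu & Zhuo, 2021), which removes the slow time scales.

A recent preprint, *Bayesian Information Criterion for General Hidden Markov Models: Consistency and Optimal Error Exponents* (arXiv:2612.43516), addresses the consistency of BIC. We have not compared its hypotheses with ours and claim no priority for BIC consistency as such. Our subject is the exact order of the overfit.

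### 2.3 Techniques from Other Work

The splitting of an inhomogeneous Markov chain into nearly separate streams is a quantitative relative of the decomposition–separation theorem (Blackwell, 1945; Sonin, 1996). Taylor approximation of zero-free partition functions follows Barvinok (2016). Lemma 7 adapts the probabilistic polynomial for OR (Valiant & Vazirani, 1986; Beigel, Reingold & Spielman, 1991; Tarui, 1993). A gain of one logarithmic factor per state also occurs in the coin problem (Brody & Verbin, 2010). The expansion in Section 6 is of the kind used for disordered pinning models (Caravenna, Sun & Zygouras, 2017).

## 3. Mathematical Framework

### 3.1 Setup and Notation

The data form a stationary sequence $W_t=(Z_t,Y_t)$, $t\in\mathbb Z$. The regressor $Z_t$ may be absent, or may contain covariates and lagged responses. Let $f_t^*$ be the conditional density of $Y_t$ given $Z_t$ and $(W_s)_{s<t}$, with respect to a fixed measure $dy$, evaluated at $Y_t$.

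A **$k$-state kernel** is a nonnegative $k\times k$ matrix function $M(z,y)$ with $\int M(z,y)\mathbf 1\,dy=\mathbf 1$. A model is a family $(M_\theta)_{\theta\in\Theta}$ of such kernels. For a word $\omega$ of observations, $M(\omega)$ is the ordered product. Put

$$X^\theta_{s,t}=\frac{M_\theta(W_{s+1})\cdots M_\theta(W_t)}{f^*_{s+1}\cdots f^*_t},\qquad \ell_n=\log\sup_{\theta,\nu}\ \nu X^\theta_{0,n}\mathbf 1,$$

where $\nu$ ranges over initial distributions. We call $\ell_n$ the **overfit**.

A kernel **generates the data** if $\nu X_{0,t}\mathbf 1=1$ almost surely for all $t\ge1$, for some $\nu$ determined by $Z_1$ and $(W_s)_{s\le0}$. For an HMM, $\nu$ is the conditional law of the first hidden state given the past.

For a nonnegative matrix, $\|X\|$ is the sum of its entries. The process $t\mapsto\|X_{s,t}\|$ is a nonnegative supermartingale starting at $k$. Let $V_r(X)$ be the product of the $r$ largest singular values, with $V_{k+1}=0$. It is submultiplicative and at most $\|X\|^r$.

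Throughout, $n$ is sufficiently large and

$$\Lambda=\log n,\qquad B=\Lambda^{18},\qquad\delta=B^{-9}.$$

The letters $C,c$ denote absolute positive constants. Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on the model and the law of the data.

### 3.2 Two Model Families

**Family 1 (finite-alphabet HMMs).** Here $Y_t$ takes $m\ge2$ values and $M(y)(x,x')=E(x,y)Q(x,x')$, where $E$ and $Q$ are arbitrary stochastic matrices.

**Family 2 (switching Gaussian regressions and autoregressions).** In state $x$, the response has law $N(A_xZ_t,\Sigma_x)$. The next state is $x'$ with probability proportional to $Q(x,x')e^{\gamma_{xx'}\cdot Z_t}$. The stochastic matrix $Q$ is arbitrary. The parameters $A_x$, $\Sigma_x\succ0$ and $\gamma_{xx'}$ range over fixed compact sets, and $\gamma=0$ gives constant transitions. We assume that $|W_t|$ has a finite exponential moment.

In either family, $d_k$ is the number of free parameters with $k$ states and $\ell_n(k)$ is the overfit. In Family 1, $d_k=k(k+m-2)$.

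## 4. Formal Assumptions and Regularity Conditions

*Assumption A (Mixing Data)*

The strong mixing coefficients $\operatorname{mix}(j)$ of $(W_t)$ decay exponentially.

*Assumption B (Correct Specification)*

Some $\theta^*\in\Theta$ generates the data.

*Assumption C (Dimension $d\ge1$)*

For each large $n$ there are a set $\mathcal W$ with $\mathbb P(W_1\notin\mathcal W)\le n^{-3}$, a set $\mathcal N\subset\mathbb R^d$ of size $n^{O(1)}$, and $k$-state kernels $(M_\phi)_{\phi\in\mathcal N}$ with the following properties on $\mathcal W$.

1. Every $\theta$ has a $\phi$ with $M_\theta\le(1+O(1/n))M_\phi$ entrywise.
2. Every entry satisfies $|\log M_\phi(w)(x,x')|\le\Lambda^3$.
3. Every function $\phi\mapsto\log M_\phi(w)(x,x')$ is within $e^{-\Lambda^2}$, on $\mathcal N$, of a polynomial of degree at most $\Lambda^4$.

No mixing condition is imposed on the fitted models.

*Lemma 1 (Verification)*

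Families 1 and 2 satisfy Assumption C with $d\le Cd_k$.

**Proof.** Fix an integer $a\ge2$. For a probability vector $\pi$ of fixed length, round each entry of $(1-n^{-a/2})\pi$ strictly upward to a multiple of $n^{-a}$, and add the missing mass to one entry. The resulting probability vector $\pi'$ is positive and satisfies $(1-n^{-a/2})\pi\le\pi'\le\pi+n^{-a/2}$.

In Family 1, round the rows of $Q$ and $E$, and use the logarithms of their entries as coordinates. Then $\log M_\phi$ is linear in $\phi$.

In Family 2, let $\mathcal W$ be a ball of radius $O(\Lambda)$. Round $Q$ as above and use an $n^{-a}$-net for the other parameters. Since $e^{|\gamma\cdot z|}=n^{O(1)}$, items 1 and 2 hold for large $a$. Use $\log Q$, $\gamma$, $A_x$, $\Sigma_x^{-1}$ and $\log\det\Sigma_x$ as coordinates. The Gaussian log-density is then cubic.

The only nonpolynomial term is $\log\sum_{j\le k}e^{v_j}$, where the $v_j=O(\Lambda)$ are linear in $\phi$. This function is holomorphic and $O(\Lambda)$ when $\operatorname{Re}v_j=O(\Lambda)$ and $|\operatorname{Im}v_j|\le1$. Its Chebyshev expansion therefore has error $e^{-\Lambda^2}$ at degree $O(\Lambda^3)$. ∎

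## 5. Main Upper Bound

Assumptions A–C are in force throughout this section.

### 5.1 Time Scales of a Fitted Model

*Lemma 2 (Recurrence Scale)*

Every measurable set $\mathcal E$ of nonempty words has a power of two $T(\mathcal E)\le2n$ such that, with probability at least $1-e^{-\Lambda^2}$, the following hold in $W_1,\dots,W_n$.

1. Every interval of length at least $\Lambda^7T$ contains a word of $\mathcal E$.
2. No interval of length at most $T$ contains more than $\Lambda^7$ disjoint occurrences of such words.

**Proof.** Let $T$ be the least power of two such that either $T\ge n$, or $W_1,\dots,W_T$ contains a word of $\mathcal E$ with probability above $1/2$. Put $g=\lceil\Lambda^3\rceil$.

Item 1 is vacuous if $T\ge n$. Otherwise, the interval contains $g$ windows of length $T$ separated by gaps of length $g$. All of them miss $\mathcal E$ with probability at most $2^{-g}+g\operatorname{mix}(g)$.

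Item 2 is trivial if $T=1$. Otherwise, let $p_j$ be the probability that an interval of length $T/2$ contains $j$ occurrences separated by gaps of at least $g$. Decomposing by the earliest time at which an occurrence ends gives $p_j\le p_{j-1}/2+n\operatorname{mix}(g)$. Hence $p_g\le2^{-g}+2n\operatorname{mix}(g)$. A violation of item 2 puts $g$ such occurrences in one half of the interval. A union bound over intervals completes the proof. ∎

*Lemma 3 (Typical Samples)*

There is a nonrandom partition of $\mathcal N$ into a discarded set and at most $(2\Lambda)^k$ groups. Each group has nonrandom lengths $L_1=n$, $L_2,\dots,L_k\le n$ and $L_{k+1}=1$. On a **typical event** of probability $1-O(n^{-2})$, all observations lie in $\mathcal W$, and every discarded $\phi$ has $\|X^\phi_{0,t}\|\le1$ for $n/2\le t\le n$. On the same event, every other $\phi$ satisfies, for $1\le r\le k$:

- **(P1)** All entries of $X^\phi_{s,t}$ lie in $[e^{-B},e^B]$ for $0\le s<t\le n$.
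- **(P2)** If $L_{r+1}<n$ and $t-s\ge L_{r+1}$, then $V_{r+1}(X^\phi_{s,t})\le e^{-B^2}$.
- **(P3)** In any interval of length at most $L_r$, one can mark at most $B$ times so that $V_r\ge e^{-3B^2}$ on every unmarked subinterval.

**Proof.** By Markov's inequality, we may include in the typical event the bounds $\|X^\phi_{s,t}\|\le e^{\Lambda^2}$ for all $\phi,s,t$. Let $\phi^\circ$ dominate $\theta^*$ as in Assumption C. Then $\|X^{\phi^\circ}_{0,t}\|=\Omega(1)$, and submultiplicativity gives $\|X^{\phi^\circ}_{s,t}\|\ge e^{-2\Lambda^2}$. Include also the conclusions of Lemma 2 for all the sets

$$\mathcal E_1(\phi)=\{\omega:\|M_\phi(\omega)\|\le e^{-3\Lambda^2}\|M_{\phi^\circ}(\omega)\|\},$$

$$\mathcal E_r(\phi)=\{\omega:V_r(M_\phi(\omega))\le e^{-2B^2}\|M_\phi(\omega)\|^r\},\qquad2\le r\le k.$$

Write $T_r$ for their scales. Discard $\phi$ if $\Lambda^7T_1\le n/2$. For such $\phi$, the interval $(0,t]$ contains a word of $\mathcal E_1$, so $\|X_{0,t}\|\le e^{\Lambda^2}e^{-2\Lambda^2}e^{\Lambda^2}=1$. Group the other $\phi$ by $(T_2,\dots,T_k)$, and put $L_r=\min(n,\lceil\Lambda^7T_r\rceil)$ for $2\le r\le k$. Item 1 of Lemma 2 and submultiplicativity give (P2).

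An interval of length $O(\Lambda^7T_r)$ can be cleared of $\mathcal E_r$ with $O(\Lambda^{14})$ marks. Cut it into windows of length $T_r$, mark their ends, and repeatedly mark the end of the earliest-ending unmarked occurrence.

Take $r=1$. Unmarked pieces have norm at least $e^{-5\Lambda^2}$, and single observations have norm at least $e^{-3\Lambda^3}$. By Assumption C, any two entries of a product have ratio at most $e^{4\Lambda^3}$. Multiplying the pieces shows that all entries are at least $e^{-O(\Lambda^{17})}$. This gives (P1), and (P3) for $r=1$. For $r\ge2$, unmarked subintervals have $V_r\ge e^{-2B^2-rB}$. ∎

### 5.2 Products Between Consecutive Time Scales

Fix a group, a typical outcome, an index $r$, and an interval whose length lies in $(L_{r+1},L_r]$. Cut the interval into blocks of length $L_{r+1}$, the last possibly shorter. Number the boundaries $0,\dots,J$, and let $G_{u,v}$ be the matrix $X^\phi$ between boundaries $u$ and $v$.

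Choose a constant $\tau$ sufficiently small in terms of $k$, and put $\kappa=\tau^k/(3\cdot2^kk!)$. Then choose a constant $\eta$ sufficiently small in terms of $k$ and $\tau$. Error terms involving $\tau$ or $\eta$ are entrywise, with implied constants depending only on $k$.

*Definition 1 (Frame)*

A frame on a run of consecutive blocks consists of $r\times k$ matrices $\alpha_u$ and $k\times r$ matrices $\beta_u$, with positive entries of size $e^{\pm O(B)}$, such that for $u<v$ in the run

$$\alpha_v=\alpha_uG_{u,v},\qquad\beta_u=G_{u,v}\beta_v,\qquad G_{u,v}=\beta_u\Gamma^{-1}\alpha_v+O(e^{-B^2/2}).$$

Here $\Gamma=\alpha_u\beta_u$, which does not depend on $u$, must be entrywise within $\eta$ of the identity.

*Lemma 4 (Existence of Frames)*

For each $\phi$, one can remove $O(B^3)$ blocks so that every remaining run carries a frame.

**Proof.** **Step 1: A compactness fact.** There is $\zeta>0$ with the following property. If a nonnegative $k\times k$ matrix $H$ has spectral norm at most $1$ and $V_r(H)\ge1-\zeta$, then $PHP'$ is within $\eta$ of $I_r$ for some nonnegative $P$ with unit rows and $P'$ with unit columns.

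By compactness, it suffices to find exact solutions when $V_r(H)=1$. In that case the top eigenvalue $1$ of $HH^\top$ has multiplicity at least $r$. Perron–Frobenius theory supplies $r$ nonnegative unit eigenvectors with disjoint supports. Use them as the rows of $P$, and put $P'=H^\top P^\top$.

**Step 2: Rescaling.** Remove the last block and the blocks marked in (P3). On a remaining run $[a,b]$, put $f_u=\mathbf 1^\top G_{a,u}$, $g_u=G_{u,b}\mathbf 1$, and

$$D_u=\operatorname{diag}\sqrt{f_u/g_u},\qquad H_{u,v}=D_uG_{u,v}D_v^{-1}.$$

The matrix $H_{u,v}$ maps the positive vector $\sqrt{f_vg_v}$ to $\sqrt{f_ug_u}$, and its transpose maps it back. Its spectral norm is therefore $1$. Moreover, $V_r(H_{a,b})\ge e^{-O(B^2)}$.

Scan the run from the left. Whenever the product since the last removal has $V_r<1-\zeta$, remove the current block. Submultiplicativity allows $O(B^2)$ removals per run.

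**Step 3: The frame.** On a resulting run $[a',b']$, apply Step 1 to $H_{a',b'}$ and set

$$\alpha_u=PD_{a'}G_{a',u},\qquad\beta_u=G_{u,b'}D_{b'}^{-1}P'.$$

Remove the two end blocks, so that (P1) gives the entry bounds. Append a row $e_x^\top$ to $\alpha_u$ and a column $e_{x'}$ to $\beta_v$, and multiply $G_{u,v}$ by these matrices on the left and right. The resulting determinant is

$$\det\Gamma\cdot\big(G_{u,v}-\beta_u\Gamma^{-1}\alpha_v\big)(x,x').$$

By (P2), its absolute value is at most $e^{O(B)-B^2}$. ∎

A frame defines a Markov chain. With $\bar\beta_u=\beta_u\mathbf 1$, put

$$K_{u,v}(x,x')=\frac{G_{u,v}(x,x')\bar\beta_v(x')}{\bar\beta_u(x)},\quad h_u(x,i)=\frac{\beta_u(x,i)}{\bar\beta_u(x)},\quad\mu_u(i,x)=\alpha_u(i,x)\bar\beta_u(x).$$

The matrices $K$ and $h$ are stochastic, and each $h_u(\cdot,i)$ is a martingale along the chain. Also $\mu_uh_u=\Gamma$, so the entries of $\mu_u$ are at most $2$ and

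$$K_{u,v}=h_u\mu_v+O(\eta),\qquad\mu_u(i,x)\big(1-h_u(x,i)\big)\le k\eta.\tag{1}$$

Fix $\phi_0$ and its frames. On its runs, define the **anchors** with label $i$ by $A_u^i=\{x:\mu_u(i,x)\ge\tau\}$. These sets are nonempty and, by (1), disjoint. Furthermore, $\mu_u(j,x)\le2\eta$ for $x\in A_u^i$ and $j\ne i$.

Call $\phi$ in the same group **close** to $\phi_0$ if the logarithms of their one-block entries differ by at most $\delta$. Tildes denote quantities belonging to $\phi$.

*Lemma 5 (Anchors Persist)*

Let $\phi$ be close to $\phi_0$, and let a run of at least three blocks lie within a framed run of each. After one permutation of the labels of $\phi$, we have $\tilde\mu_u(i,x)\ge\kappa$ for all interior $u$ and all $x\in A_u^i$.

**Proof.** Choose any tuples $R_u=(x_u^1,\dots,x_u^r)$ with $x_u^i\in A_u^i$. For $v-u\in\{1,2\}$, rescale $\tilde G_{u,v}[R_u,R_v]$ using the vectors $\bar\beta$ of $\phi_0$. By (1), the result is

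$$\operatorname{diag}\big(\mu_v(i,x_v^i)\big)+O(\eta/\tau).\tag{2}$$

Hence $\Delta_{u,v}=\det\tilde G_{u,v}[R_u,R_v]\ge e^{-O(B)}$. The scalings cancel in the ratio $\Delta_{u-1,u}\Delta_{u,u+1}/\Delta_{u-1,u+1}$, which is therefore at least $\tau^r/2$. By Definition 1 for $\phi$, this ratio also equals

$$(1+o(1))\,\frac{\det\tilde\mu_u[\cdot,R_u]\ \det\tilde h_u[R_u,\cdot]}{\det\tilde\Gamma}.$$

A stochastic matrix has determinant at most $1$ in absolute value. Thus $|\det\tilde\mu_u[\cdot,R_u]|\ge\tau^r/3$, and some permutation $\sigma$ satisfies $\tilde\mu_u(\sigma(i),x_u^i)\ge\kappa$ for all $i$. It is unique by (1).

For adjacent interior times, an entry of $\tilde K_{u,u+1}[R_u,R_{u+1}]$ is at least $\kappa/2$ when its two new labels agree, and is $O(\eta/\kappa)$ otherwise. The permutation with the largest product of entries therefore matches the new labels. This permutation is unaffected by diagonal rescaling, and by (2) it matches the old labels. Hence $\sigma$ is the same at adjacent times for all choices of tuples, and so is constant. ∎

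For $u<v$ in one run of $\phi_0$, and $x\in A_u^i$, $x'\in A_v^i$, define the **stay weight** $S^\phi_{u,v}(x,x')$. It is the total weight, under the one-block matrices of $\phi$, of paths from $x$ to $x'$ that avoid all anchors with labels other than $i$.

*Lemma 6 (Decomposition into Stays)*

Let $\phi$ be close to $\phi_0$.

1. No stay weight of $\phi_0$ vanishes if each one-block entry is multiplied by a factor $e^w$, with its own complex $|w|<\delta$.
2. Every stay weight satisfies $|\log S^\phi|\le B^5$.
3. Up to a factor $1+O(e^{-B})$, each entry of $\tilde G_{0,J}$ is a sum of products of at most $B^8$ stay weights and one-block entries. The list of products does not depend on $\phi$.

**Proof.** **Step 1: No zeros.** The case $v=u+1$ is immediate. Otherwise, let $P_t$ be the perturbed matrix $K_{t-1,t}$ with the forbidden columns set to zero. Put $p_t=h_t(\cdot,i)$ and $q_t=\mu_t(i,\cdot)$. By (1),

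$$P_t=p_{t-1}q_t+O(\tau),\qquad q_tp_t=1+O(\eta).$$

We claim that $e_x^\top P_{u+1}\cdots P_t$ is a nonzero multiple of $q_t+\xi_t$, where $\|\xi_t\|_1\le1/4$. This holds for $t=u+1$ because $p_u(x)=1-O(\eta/\tau)$. It propagates because $|(q_t+\xi_t)p_t|\ge1/2$. Finally, column $x'$ of $P_v$ equals $q_v(x')(p_{v-1}+O(\tau))$, so the last multiplication also gives a nonzero number.

**Step 2: Size of the stays.** Remove the blocks removed for either parameter. Discard runs shorter than three blocks and trim one block from each end of the others. Call the remaining runs good. Only $O(B^3)$ blocks are not in good runs. On a good run, Lemma 5 and (1) give three facts about $\tilde K$:

- From an anchor, the probability of ever reaching a different label is at most $2k\eta/\kappa$. This is the maximal inequality for the martingale $1-\tilde h(\cdot,i)$.
- From an anchor, any specified later anchor with the same label is reached with probability at least $\kappa/2$.
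- From any state, the next state is an anchor with probability at least $\kappa/2$.

The first two facts give $S^\phi\ge e^{-O(B)}$ within a good run. For a general stay, force the path through an anchor of its label at every boundary not interior to a good run. This gives $S^\phi\ge e^{-O(B^4)}$. The upper bound follows from (P1).

**Step 3: Few factors suffice.** Within each run of $\phi_0$, divide the anchor visits of a path into maximal sequences with one label. Each sequence with at least two visits spans a stay. Erase the interiors of these stays, and call what remains the skeleton. Every admissible refilling has the same skeleton. Thus the weight of a skeleton is a product of stay weights and the one-block entries of its remaining, free steps. Distinct stays are separated by a free step.

On a good run, the first and third facts show that, except with probability $e^{-\Omega(B^2)}$, there are at most $B^2$ label changes and no $B^2$ consecutive times without an anchor. The run then has $O(B^4)$ free steps. Converting this probability to a weight and summing over the path outside the run costs a factor $e^{O(B)}$.

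Outside total weight $e^{-\Omega(B^2)}$, a path therefore has $O(B^7)$ free steps. Keep all skeletons with at most $B^8$ factors, and use the lower bound in (P1). ∎

### 5.3 Gluing Local Approximations

Lemma 6 gives analytic formulas near each parameter. To obtain the sharp dependence on $k$, we must combine them without paying for every neighborhood again at every time scale.

A **stable sum** is a finite sum $\Phi(w)=\sum_jc_je^{\lambda_j(w)}$, where $c_j>0$ and each $\lambda_j$ is a sum of at most $n$ coordinates. We require that $|\log\Phi(0)|\le B^5$ and that $\Phi$ have no complex zero with $\|w\|_\infty<\delta$.

*Lemma 7 (Polynomial Gluing)*

Let $\mathcal F$ be a family of functions on $U\subseteq\mathcal N$, bounded by $B^5$. Suppose each is within $\varepsilon$ of a polynomial of degree at most $D$, where $1\le D\le\Lambda^{O(1)}$ and $e^{-\Lambda^2}\le\varepsilon\le1/n$. Then $U$ splits into at most $\Lambda^2$ classes, and each class into clusters, with the following properties.

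1. Each cluster has a center $\phi_0$, and $|f(\phi)-f(\phi_0)|\le\delta$ on the cluster for all $f\in\mathcal F$.
2. Suppose a function on a class has the form $\log\Phi\big((f_i(\phi)-f_i(\phi_0))_i\big)$ on each cluster, where the stable sum $\Phi$ and the $f_i\in\mathcal F$ may depend on the cluster. Then it is within $4n\varepsilon$ of a single polynomial of degree at most $\Lambda^CD$.

**Proof.** Let $p_f$ approximate $f$. Give $U$ the pseudometric $\sup_f|p_f(\phi)-p_f(\phi')|$.

**Step 1: Polynomial indicators.** Fix $\phi_0$ and $\delta\Lambda^{-3}\le\rho\le\delta$. We construct a polynomial of degree $\Lambda^CD$ that, on $U$, is within $e^{-B}$ of $1$ at distance at most $\rho$ from $\phi_0$, and within $e^{-B}$ of $0$ at distance above $2\rho$.

For each far point, choose a test $x=\pm(p_f-p_f(\phi_0))$ exceeding $2\rho$ there. Put $L=\lceil\log_2|U|\rceil+1$ and $t_j=\rho(1+j/L)$. At a far point, let $n_j$ count the tests exceeding $t_j$. Since $1\le n_L\le n_0\le|U|$, some $j<L$ has $n_j\le2n_{j+1}$.

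Sample the tests independently at rate $2^{-i}$, where $2n_j\le2^i<4n_j$. With probability at least $1/16$, exactly one sampled test exceeds $t_j$, and that test exceeds $t_{j+1}$. Take $16L$ samples at each rate $2^{-i}$, $i\le L+1$. By a union bound, we can fix them so that every far point has a successful sample.

Bernstein polynomials and Hoeffding's inequality provide $\chi_j:[-3B^5,3B^5]\to[0,1]$ of degree $\Lambda^C$, within $e^{-B^2}$ of $0$ below $t_j$ and of $1$ above $t_{j+1}$. Consider

$$\prod_{j<L}\ \prod_{\text{samples }S}\Big(1-\sum_{x\in S}\chi_j(x)\Big).$$

There are $O(\Lambda^3)$ factors, each bounded by $1+|U|$. At a near point, all are within $|U|e^{-B^2}$ of $1$. At a far point, one is within $|U|e^{-B^2}$ of $0$. This is the required polynomial.

**Step 2: Packing.** Take points more than $2\rho$ apart and evaluate their indicators at those points. The resulting matrix is strictly diagonally dominant, so the indicators are linearly independent. There are therefore at most $N_0=(\Lambda^CD+1)^d=\Lambda^{O(1)}$ such points.

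**Step 3: Separated clusters.** Put $I=\lfloor\log\Lambda\rfloor$ and $\rho_i=10^{-i}\delta$. By Step 2, $U$ splits into at most $N_0$ sets of diameter at most $\rho_I$. Thus at least half the points have at least $|U|/(2N_0)$ points in their $\rho_I$-ball. For each such point, there is $1\le i\le I$ at which the $\rho_{i-1}$-ball is larger than the $\rho_i$-ball by a factor of at most $(2N_0)^{1/I}=O(1)$.

At least $|U|/(2I)$ points share one value of $i$. Choose a maximal $\rho_{i-1}$-separated subset of them as centers, and take their $\rho_i$-balls as the clusters of one class. The larger balls cover all these points, so the class contains an $\Omega(1/I)$ fraction of $U$. Repeating on the remainder exhausts $U$ in $O(\Lambda I)\le\Lambda^2$ rounds. Item 1 holds, and Step 1 gives an approximate indicator of each cluster within its class.

**Step 4: Gluing.** For a stable sum, $F=\log\Phi-\log\Phi(0)$ is holomorphic on the polydisc of radius $\delta$, with $\operatorname{Re}F\le n$. Carathéodory's inequality bounds its homogeneous part of degree $j$ by $2n(\|w\|_\infty/\delta)^j$. Also, $F$ is $n$-Lipschitz on real vectors in the supremum norm.

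Truncate $\log\Phi$ at degree $\lceil\Lambda^2\rceil$, and substitute $p_{f_i}-p_{f_i}(\phi_0)$. On the cluster these arguments are at most $\delta/10$, so the total error is at most $3n\varepsilon$. On all of $U$, the polynomial is bounded by $e^{\Lambda^3}$. Multiply it by the cluster's indicator and sum over clusters. The additional error is at most $|U|e^{\Lambda^3-B}\le n\varepsilon$. ∎

### 5.4 The Overfit Bound

*Theorem 1 (Upper Bound)*

Under Assumptions A–C, almost surely,

$$\limsup_{n\to\infty}\frac{\ell_n}{\log\log n}\le Ckd.$$

**Proof.** Fix a group from Lemma 3. Let $\mathcal F_r$ consist of all functions $\phi\mapsto\log X^\phi_{s,t}(x,x')$ with $0<t-s\le L_r$, over *all* typical outcomes. These families are nonrandom, so the partitions below are nonrandom too.

**Step 1: Induction over time scales.** We claim that, for $j=0,\dots,k$, the group splits into at most $\Lambda^{4j}$ classes on which every member of $\mathcal F_{k+1-j}$ is within $n^{3j}e^{-\Lambda^2}$ of a polynomial of degree $\Lambda^{C(j+1)}$. Assumption C gives the case $j=0$.

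Passing from $\mathcal F_{r+1}$ to $\mathcal F_r$ is trivial if $L_r\le L_{r+1}$. Otherwise, apply Lemma 7 to $\mathcal F_{r+1}$ on each current class. Every point is then close to its cluster center. Enlarge the family by the cluster indicators and by all logarithms of stay weights defined from the centers, each extended by zero outside its cluster. By items 1 and 2 of Lemma 6, these functions are bounded by $B^5$ and have the form required in Lemma 7. They therefore have polynomial approximations on each new class.

Apply Lemma 7 again, now to the enlarged family. Each new cluster lies within an old cluster, because the indicators were included. The sum in item 3 of Lemma 6 is a stable sum in the logarithms of its factors: on the polydisc, every term has argument at most $B^8\delta<1$ in absolute value. Hence all members of $\mathcal F_r$ have polynomial approximations on each resulting class.

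The two applications multiply the number of classes by at most $\Lambda^4$, the degree by $\Lambda^C$, and the error by at most $n^3$. This proves the claim.

**Step 2: Reference parameters.** Consider a final class $U$ and an entry $X(\phi)$ of $X^\phi_{0,t}$. Compose its approximate logarithm with a Taylor polynomial of the exponential of degree $CB$. By (P1), this gives a polynomial $P$ of degree $D\le\Lambda^{Ck}$ with $X/2\le P\le2X$ on $U$.

Polynomials of degree at most $D$, restricted to $U$, form a space of dimension $q\le(D+1)^d$. Choose $\phi_1,\dots,\phi_q\in U$ maximizing the absolute evaluation determinant of a basis (Fekete points). Cramer's rule gives $|P(\phi)|\le\sum_i|P(\phi_i)|$ on $U$. Thus $X(\phi)\le4\sum_iX(\phi_i)$.

Collect these points over all classes and groups. We obtain a nonrandom set $\mathcal R$ of size at most $\Lambda^{Ckd}$ such that, on the typical event,

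$$e^{\ell_t}\le O(1)\Big(1+\sum_{\phi\in\mathcal R}\|X^\phi_{0,t}\|\Big)\qquad(n/2\le t\le n).$$

**Step 3: Maximal inequality.** The sum is a nonnegative supermartingale starting at $k|\mathcal R|$. It ever exceeds $k|\mathcal R|\Lambda^2$ with probability at most $\Lambda^{-2}$. Along $n=2^j$, this probability and the probability of an atypical sample are summable. The Borel–Cantelli lemma finishes the proof. ∎

## 6. Matching Lower Bound

We use the following form of hypercontractivity (Mossel, O'Donnell & Oleszkiewicz, 2010). If independent centered variables satisfy $\mathbb EU^4\le A(\mathbb EU^2)^2$, then every multilinear polynomial $P$ of degree $q$ in them satisfies $\mathbb EP^4\le A_1^q(\mathbb EP^2)^2$, where $A_1$ depends only on $A$.

*Theorem 2 (Lower Bound)*

In Family 1, let $m\ge2$ and $k\ge64$, and let the observations be independent and uniform. Along a deterministic sequence of sample sizes,

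$$\mathbb P\big(\ell_n(k)\ge c\,kd_k\log\log n\big)\to1.$$

Consequently, $\limsup\ell_n(k)/\log\log n$ lies between $ckd_k$ and $Ckd_k$ almost surely.

**Proof.** Apart from $\Lambda$, the auxiliary notation is local to this proof. Put $w=\lfloor k/8\rfloor$, $r=\lfloor k/2\rfloor$ and $\varepsilon=\Lambda^{-1/3}$. Take $n=R^{3r+3}$ for integers $R\to\infty$, and put $T_j=R^{3j}$. The symbol $\iota$ denotes any quantity smaller in absolute value than every fixed negative power of $\Lambda$.

**Step 1: A large family of episodes.** We construct a length $\lambda\ge2$ and a linear space $\mathcal V$ of functions on words of length $\lambda$, with $\dim\mathcal V-1\ge cd_k$. Every $g\in\mathcal V$ will average to zero over the first letter, and also over the last letter. For small $g$, the word law $m^{-\lambda}(1+g)$ will be emitted by an HMM with $\lambda$ successive layers and at most $4w$ states.

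If $m\ge w$, split the alphabet into $w$ nonempty parts. Take $\lambda=2$, and let $g$ depend on the first letter only through its part. Two layers of $w$ states remember that part. The dimension is $(w-1)(m-1)$.

If $m<w$, split the alphabet into two nonempty parts. Take $h=\lfloor\log_2w\rfloor$ and $\lambda=2h$, and let $g$ depend only on the resulting binary word. The first $h$ layers remember the prefix, and the last $h$ remember the suffix still to be emitted. This uses at most $4w$ states, and the dimension is $2^{2h-2}\ge w^2/16$.

By packing a spherical cap, choose $N=\lfloor\varepsilon^{-r(\dim\mathcal V-1)/5}\rfloor$ functions $\psi\in\mathcal V$ of unit $L^2$ norm, with pairwise inner products in $[0,1-\varepsilon^{r/2}]$. Put $s=2\log N$ and

$$v_j=(1-\varepsilon)\varepsilon^{j-1},\qquad b_j=\sqrt{2v_j/T_j}\quad(j\le r),\qquad b_{r+1}=\sqrt{s\varepsilon^r/n}.$$

Both $N$ and $e^s$ are $\Lambda^{O(1)}$.

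**Step 2: The HMM.** Let $b=\sum_{j\le r+1}b_j$ and $g=\lambda2^{\lambda-1}b\,\psi$, which tends to zero. Let $\mathcal C_1$ be the set of episode states. Add $r$ states with uniform emissions, one at a time, to obtain $\mathcal C_1\subset\dots\subset\mathcal C_{r+1}$. There are at most $k$ states.

Choose $\pi$ so that $\pi(\cdot\mid\mathcal C_1)$ is the stationary law of episodes run back to back, and

$$\pi(\mathcal C_1\mid\mathcal C_j)=(b_j+\dots+b_{r+1})/b.$$

Start from $\pi$. At each transition, independently draw a level in $\{0,\dots,r+1\}$. It is $0$ with probability $1/2$, and at most $j$ with probability $e^{-1/T_j}$ for $1\le j\le r$. Level $0$ advances the episode chain when the state is in $\mathcal C_1$. Level $j\ge1$ resamples from $\pi(\cdot\mid\mathcal C_j)$ when the state is in $\mathcal C_j$. In all other cases the state stays fixed.

An episode is complete if it starts in the first layer and the next $\lambda-1$ levels are zero. Incomplete episodes emit uniform letters, by the two averaging conditions. The likelihood ratio $F$ is therefore the expectation, over levels and layers, of the product of $1+g$ over complete episodes.

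Starting in $\mathcal C_1$, any sequence of moves with largest level $j\ge1$ ends with law $\pi(\cdot\mid\mathcal C_j)$. Write $\psi_t=\psi(Y_t,\dots,Y_{t+\lambda-1})$. Expanding the product gives

$$F=1+\sum_{q\ge1}\ \sum_{t_1<\dots<t_q}b_{r+1}\prod_{i<q}K(t_{i+1}-t_i-\lambda+1)\prod_{i\le q}\psi_{t_i},\tag{3}$$

where the episodes are disjoint and lie in $[1,n]$, and for $t\ge1$,

$$K(t)=b_{r+1}+\sum_{j\le r}b_je^{-t/T_j}+b\,2^{-t}\big(\lambda\mathbf 1\{t\equiv1\bmod\lambda\}-1\big).$$

Since $b=(1+\iota)b_1$, we have $K(t)\ge b_{r+1}$.

The products of $\psi_t$ in (3) are orthonormal. To see this, compare the last episodes of two configurations. If they coincide, they factor out by independence. If they differ, average over the last letter of the later one. For two directions with inner product $\rho$, the same argument gives inner product $\rho^q$ for equal configurations and zero otherwise.

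**Step 3: Second moment of $F$.** Cross terms between different scales are negligible, so

$$\sum_{t\le n}\big(K(t)^2-b_{r+1}^2\big)=\sum_{j\le r}v_j+\iota=1-\varepsilon^r+\iota.$$

In $\mathbb EF^2$, split every $K^2$ into $b_{r+1}^2$ and this remainder. Start a new group of episodes at each constant term. There are at most $n^j/j!$ choices of starting times for $j$ groups. Summing the geometric series within each group gives

$$\mathbb EF^2\le\exp\!\Big(\frac{nb_{r+1}^2}{\varepsilon^r+\iota}\Big)=e^s+\iota.\tag{4}$$

**Step 4: A hierarchy of independent cells.** Divide time into level-$j$ cells of length $T_j/R$, for $1\le j\le r+1$. A level-$(j+1)$ cell consists of $R$ windows, each containing $R^2$ level-$j$ cells.

On a level-$1$ cell, let $U_0$ be the sum of $\psi_t$ over episodes fitting inside it. On a level-$(j+1)$ cell, define

$$U_j=\sum_{\text{windows}}\ \sum_{1\le q\le\varepsilon^{-2}}\ \sum_{i_1<\dots<i_q}\ \prod_{a<q}b_je^{-(i_{a+1}-i_a)/R}\prod_{a\le q}U_{j-1}(i_a).$$

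Here the $i_a$ index level-$j$ cells of one window, and $2\le i_{a+1}-i_a\le R\log R$.

For two directions with inner product $\rho\in[0,1]$, let $a_j$ be the covariance of their $U_j$, divided by the length of the cell. Then $a_0=\rho+\iota$. Summing over one gap contributes $a_{j-1}b_j^2T_j/2=a_{j-1}v_j$, up to a factor $1+\iota$. Window boundaries affect a fraction $\iota$ of the starting cells. Inductively, $a_{j-1}v_j\le1-\varepsilon+\iota$, so truncating the geometric series also costs $\iota$. Hence

$$a_j=\frac{a_{j-1}}{1-a_{j-1}v_j}+\iota=\frac{\rho}{1-\rho(1-\varepsilon^j)}+\iota.\tag{5}$$

The variable $U_0$ is a sum of bounded martingale differences of unit variance, so its kurtosis is $O(1)$. If $U_{j-1}$ has bounded kurtosis, hypercontractivity bounds that of a window sum by $e^{O(\varepsilon^{-2})}\le R$. Adding $R$ independent windows then gives $\mathbb EU_j^4\le4(\mathbb EU_j^2)^2$.

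Put $H_i=b_{r+1}U_r(i)$ on the $R$ top-level cells. These variables are independent across cells and centered, with variance $(1+\iota)s/R$ and kurtosis at most $4$. By (5), their correlations between distinct directions are at most $2\varepsilon^{r/2}$.

**Step 5: Approximation of the likelihood.** Let $\tilde F=\prod_{i\le R}(1+H_i)$, so that $\mathbb E\tilde F^2=e^s+\iota$. Both $F$ and $\tilde F$ have nonnegative coefficients in the orthonormal system of Step 2.

A link between level-$j$ cells at distance $\Delta\ge2$ has weight $K\ge(1-\iota)b_je^{-\Delta/R}$ in $F$. A link between top-level cells has weight at least $b_{r+1}$. In a term of $\tilde F$, each top-level cell contains at most $\varepsilon^{-2r}$ episodes. A configuration occupying $j$ top-level cells thus has a coefficient in $F$ at least $(1-\iota)^j$ times its coefficient in $\tilde F$. Therefore

$$\mathbb EF\tilde F\ge\big(1+(1-\iota)s/R\big)^R=e^s-\iota.$$

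Together with (4), this gives $\mathbb E(F-\tilde F)^2=\iota$.

**Step 6: Maximizing over directions.** The moment bounds and a union bound show that, with probability tending to one, all $N$ directions satisfy

$$|F-\tilde F|\le1,\qquad\log\tilde F=\sum_iH_i-s/2+o(1).$$

Replace the $N$-dimensional vectors $H_i$, one at a time, by Gaussian vectors with the same covariance. For a product of smooth cutoffs of unit width, Lindeberg's argument has total error $O(N^3s^{3/2}R^{-1/2})=o(1)$.

The resulting Gaussian sums have variance $(1+\iota)s$ and correlations $o(1)$. By Slepian's inequality, their maximum is at least $(1-o(1))\sqrt{2s\log N}=(2-o(1))\log N$ with probability tending to one. Hence, with probability tending to one,

$$\ell_n(k)\ge(1-o(1))\log N\ge ckd_k\log\log n.$$

Events whose probabilities tend to one occur infinitely often almost surely. Theorem 1 and Lemma 1 give the matching upper bound. ∎

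## 7. Thresholds for Accepting Additional States

Consider Family 1 or 2 under Assumption A. Let $k^*$ be the least number of states that generates the data, and suppose $k^*\le k_{\max}$ for a fixed $k_{\max}$. Adding unreachable states shows that Assumption B holds for every $k\ge k^*$. Smaller models are handled by a subadditivity argument in the manner of Leroux (1992).

*Lemma 8 (Underfitting)*

If $k<k^*$, then $\limsup\ell_n(k)/n<0$ almost surely.

**Proof.** Fix a $k$-state parameter, and put $a_t=\mathbb E\log\|X_{0,t}\|$. Suppose that $a_t\ge0$ for all $t$. Let $\nu_s=\mathbf 1^\top X_{-s,0}/\|X_{-s,0}\|$ and $U=\nu_sX_{0,t}\mathbf 1$. Then $\mathbb EU\le1$ and $\mathbb E\log U=a_{s+t}-a_s$.

It follows that $a_s$ decreases to a limit and that $\mathbb E(U-1-\log U)\to0$ as $s\to\infty$. Along a subsequence, $\nu_sX_{0,t}\mathbf 1\to1$ almost surely for every $t$. The lexicographically least limit point of these $\nu_s$ shows that the parameter generates the data, a contradiction.

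Thus some $a_t$ is negative. In both families, the kernels are bounded and continuous in the parameter, and $\mathbb E|\log f_1^*|<\infty$. The expected logarithm therefore remains negative after maximizing over a small neighborhood. Compactness, submultiplicativity and the ergodic theorem finish the proof. ∎

*Definition 2 (Threshold Rule)*

Given constants $t_j$, select the least $k\le k_{\max}$ such that

$$\ell_n(j)-\ell_n(k)\le t_j\log\log n\qquad\text{for all }k<j\le k_{\max}.$$

These differences do not involve the unknown density $f^*$.

*Corollary 1 (Optimal Order of the Threshold)*

In either family, the rule is strongly consistent if $t_j\ge Cjd_j$ for all $j$. In Family 1, over every alphabet, it is inconsistent for uniform data if $t_j\le cjd_j$ for some $64\le j\le k_{\max}$.

**Proof.** We have $\ell_n(k^*)\ge0$. Lemma 8 eventually rejects every smaller order, and Theorem 1 eventually accepts $k^*$. For uniform data, $k^*=1$ and $\ell_n(1)$ is bounded in probability by Wilks' theorem. Theorem 2 then rejects order $1$ with probability tending to one along a subsequence. ∎

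*Corollary 2 (Penalized Likelihood)*

In either family, maximizing penalized likelihood over $k\le k_{\max}$ is strongly consistent if $\operatorname{pen}(n,k)=o(n)$ and, for large $n$,

$$\operatorname{pen}(n,k)-\operatorname{pen}(n,k-1)\ge Ckd_k\log\log n.$$

This includes BIC for switching autoregressions with unrestricted transition matrices. In Family 1, a penalty $f(k)\log\log n$ can be consistent for uniform data only if $f(k)-f(1)\ge ckd_k$ for all $64\le k\le k_{\max}$.

**Proof.** Compare each order with $k^*$, as in the proof of Corollary 1. ∎

## 8. Conclusion

A parameter of a $k$-state regime-switching model can extract order $k\log\log n$ of log-likelihood from noise, and no more on average over the parameters. The results are:

- **A general upper bound** of $Ckd\log\log n$, with an absolute constant and no mixing condition on fitted models
- **The exact worst-case order** $k^2(k+m)\log\log n$ for HMMs with $k\ge64$ states over $m$ letters
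- **Order-optimal thresholds** for consistently accepting additional states

The statements are asymptotic in $n$ for fixed $k$, and the sample sizes required by the proofs are far beyond practical ones. For additive penalties, Corollary 2 leaves a factor $k$ between the necessary value of $f(k)$ and the sum of the sufficient increments. Further questions are (1) closing that gap, (2) finding the leading constant of the overfit, and (3) removing the compactness assumption in Family 2.
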